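# An ETH-Tight Algorithm for Finding Skeletal Points in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density-based cluster can be summarized by its skeletal points, a smallest set of core points whose neighborhoods cover it. Wang and Hamilton's theorem states that deciding whether $J$ such points suffice is NP-complete. We determine the exponential complexity of this problem for Euclidean data in the plane. For a cluster of $n$ points, we give a deterministic algorithm with running time $(2n/J)^{O(\sqrt J)}\le 2^{O(\sqrt n)}$, up to a polynomial factor. The best previous bound that we know of is $n^{O(\sqrt J)}$. Under the Exponential Time Hypothesis (ETH), our exponent is optimal up to a constant factor, and no $2^{o(n)}$ algorithm exists in three dimensions. The algorithm also gives the same improvement for discrete unit disk cover, for hitting disks, and for planar clustering with given candidate centers. It rests on a new property of Delaunay graphs: every planar point set in general position has a sparse graph that contains nearly all Delaunay edges of every subset, in the sense that a few points meet all the remaining edges.

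## 1. Introduction

A ***density-based cluster*** is a group of points held together by dense neighborhoods [2]. A point with a dense neighborhood is a ***core point***, and the other points of the cluster are ***border points***. In their analysis of the DBRS clustering method, Wang and Hamilton [1] defined the ***skeletal points*** of a cluster to be a smallest set of core points whose neighborhoods cover it. Their main theorem states that deciding whether a cluster has at most $J$ skeletal points is NP-complete.

That theorem leaves two questions open. First, its proof sketch transforms abstract graphs and assigns no coordinates, so it does not say in which dimensions the problem is hard. Secondly, NP-completeness does not say how much time an exact solution requires. We address both questions. Throughout, coordinates are rational, distances are Euclidean, the density parameters are part of the input, and exponential running times omit a factor polynomial in the input length.

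**Theorem 1** Consider the skeletal points decision problem for a cluster of $n$ points and an integer $1\le J\le n$.

(a) In the plane, it can be solved deterministically in time $(2n/J)^{O(\sqrt J)}$ and polynomial space. In particular, it can be solved in time $2^{O(\sqrt n)}$.

(b) In the plane, it is NP-complete. Unless ETH fails, it cannot be solved in time $(2n/J)^{o(\sqrt J)}$, even on instances with $J=\Theta(n)$.

(c) In three dimensions, it cannot be solved in time $2^{o(n)}$ unless ETH fails.

Part (a) is the main contribution. Earlier algorithms guess a separator in the Voronoi diagram of the unknown solution, and spend $\log n$ bits on each of its $O(\sqrt J)$ points. We show that $O(\sqrt J\log(2n/J))$ bits suffice in total. This removes the logarithm from the worst-case bound $2^{O(\sqrt n\log n)}$. Parts (b) and (c) adapt known techniques and show the limits of further improvement. The reduction for (b) also works for a whole range of growth rates of $n/J$.

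Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 gives the lower bounds. Section 5 concludes. The property of Delaunay graphs on which the algorithm depends is proved in full in the Appendix.

## 2. Related Work

Finding skeletal points in the plane is a case of *discrete unit disk cover*, in which given points must be covered by few disks from a given family of congruent disks. We first survey hardness results and then exact algorithms.

### 2.1 Hardness Results

When every point is a core point, the problem is the dominating set problem for unit disk graphs. That problem is NP-complete [4]. Under ETH [3], it has no algorithm with running time $f(J)n^{o(\sqrt J)}$ [5] or $2^{o(\sqrt n)}$ [6]. Our planar reduction treats these two extremes and the range between them at once. It uses Marx's grid tiling idea of encoding values by small displacements of disks [5, 21]. Our three-dimensional reduction follows Chan and Grant [7], who encode vertex cover in subdivided graphs by geometric objects, including unit balls.

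### 2.2 Exact Algorithms

Hwang, Chang, and Lee [8] solved planar median and center problems in time $n^{O(\sqrt k)}$, where $k$ is the number of centers, by searching over separators. Marx and Pilipczuk [9] developed a general method based on Voronoi diagrams, which selects $k$ out of $m$ disks in time $m^{O(\sqrt k)}$. Cohen-Addad, de Mesmay, Rotenberg, and Roytman [10] obtained the same bound for $k$-median and $k$-means with $m$ candidate centers. Their algorithm is still the starting point of recent work [11]. We use the recursion of [9], including its three guard points, but we enumerate far fewer separators.

De Berg et al. reached time $2^{O(\sqrt n)}$ for dominating set in unit disk graphs [6] and for the planar Euclidean traveling salesman problem [12]. The former result depends on a minimum solution having boundedly many points in each unit square. This property fails for skeletal points when the density threshold is unbounded, because many core points in a tiny area may each be needed for a different border point. In any fixed dimension, Fomin, Peng, and Saurabh [13] cover $n$ points by given balls in time $2^{(1-\delta)n+o(n)}$ for some $\delta>0$. By Theorem 1(c), an exponent linear in $n$ is necessary in three dimensions under ETH.

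We borrow several other ideas. Weighting a separator by the cost of guessing it appears in [6]. Lemma 1 is a variant of the separator theorems of Lipton and Tarjan [14], Miller [15], and Djidjev [16]. The Appendix uses higher-order relative neighborhood graphs [17] and the cavity formed by inserting a point into a Delaunay triangulation [19]. It also cuts a minimum spanning tree into pieces and uses planarity to bound the number of adjacent pieces, as in [18].

## 3. Finding Skeletal Points in the Plane

In this section, we define a general selection problem, construct a small family of separators for it, and give the algorithm. Logarithms are to base 2.

### 3.1 Basic Concepts

The first two definitions are adapted from [1]. They refer to a dataset and to parameters *Eps* and *MinPts*.

**Definition 1** The ***neighborhood*** of a point consists of all data points within distance *Eps* of it, including itself. A ***core point*** has at least *MinPts* points in its neighborhood. Join each core point to all points of its neighborhood. A ***cluster*** is a connected component of this graph that contains a core point.

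**Definition 2** A ***cover*** of a cluster $C$ is a set of core points whose neighborhoods have union $C$. The ***skeletal points decision problem*** asks whether $C$ has a cover of size at most $J$.

The non-spatial attributes and purity threshold of [1] affect only which points of a given cluster may be used in a cover. Our algorithm allows any set of usable points, and our lower bounds need no such attributes.

**Definition 3** An instance of ***site selection*** consists of a set $P$ of $m$ sites and a set $C$ of clients in the plane, an integer $1\le k\le m$, rational opening costs $f(p)\ge0$, and service costs $g(c,p)\in\mathbb Q\cup\{\infty\}$. We require that $|cp|\le|cq|$ implies $g(c,p)\le g(c,q)$. The task is to find $S\subseteq P$ with $|S|\le k$ that minimizes
$$\sum_{p\in S}f(p)+\sum_{c\in C}\min_{p\in S}g(c,p),$$
where a minimum over the empty set is $\infty$.

**Definition 4** A point set is in ***general position*** if no three points are collinear or form a right angle, no four are cocircular, and all pairwise distances are distinct. A circle is ***$S$-empty*** if no point of $S$ lies strictly inside it. The ***Delaunay graph*** $\mathrm{Del}(S)$ joins two points of $S$ if some $S$-empty circle passes through both.

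We use standard facts about sets of at least three points in general position [20]. The graph $\mathrm{Del}(S)$ triangulates the convex hull of $S$, and its triangles have $S$-empty circumcircles. It contains the Euclidean minimum spanning tree of $S$, which has maximum degree at most six.

### 3.2 A Small Family of Separators

Any two sites are adjacent in the Delaunay graph of some subset. The following theorem shows that one sparse graph nevertheless predicts the Delaunay graphs of all subsets, apart from the edges at a few exceptional points.

**Theorem 2** There is an absolute constant $c$ with the following property. Given $m$ points $P$ in general position in the plane and an integer $j\ge1$, one can compute in polynomial time a graph $G_j$ on $P$ of maximum degree at most $2^{cj}$. For every $S\subseteq P$, some set $U_j\subseteq S$ of at most $3m/2^j$ points meets every edge of $\mathrm{Del}(S)$ that is not in $G_j$.

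The proof is in the Appendix. In outline, spanning tree edges are easy to predict, and many disjoint Delaunay edges must form ladders between short pieces of the spanning tree. From one side of a ladder we build a ranked list of candidates for the other side. A charging argument shows that the true other side usually comes early in this list.

Theorem 2 will give each solution point a weight, which measures the cost of describing it. We therefore need a separator of small weight that consists of few paths.

**Lemma 1** Consider a simple plane graph with $s\ge4$ vertices, all faces triangles, and vertex weights $w(v)\ge1$. Let $W=(\sum_v w(v)^2)^{1/2}$. There are at most four simple paths or cycles, each of weight at most $6W$, such that every component of the plane minus their union contains at most $2s/3$ vertices.

**Proof:** Fix a root. Let $d(v)$ be the least weight of a path from the root to $v$, counting both ends, and fix a shortest-path tree. For real $t$, say that $v$ is *below* $t$ if $d(v)<t$, *above* $t$ if $d(v)-w(v)\ge t$, and *on* $t$ otherwise. No edge joins a vertex below $t$ to one above $t$. The total weight on $t$, integrated over $t$, is $W^2$. Hence every open interval of length $W$ contains a value with weight at most $W$ on it.

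A *$t$-zone* is the union of a maximal edge-connected set of closed faces having no vertex below $t$. If no vertex is below $t$, the only zone is the whole plane. Otherwise the vertices below $t$ induce a connected graph, so their incident faces are edge-connected, and every zone is adjacent to these faces. Thus the faces outside any one zone are edge-connected, and its boundary is a simple cycle. Each boundary edge lies in a triangle whose third vertex is below $t$. So all boundary vertices are on $t$.

Call a zone *heavy* if its interior contains more than $s/2$ vertices. Zones shrink as $t$ increases. Let $t^*$ be the supremum of the values that have a heavy zone. Choose $t_1\in(t^*-W,t^*)$ and $t_2\in(t^*,t^*+W)$, each with weight at most $W$ on it. Let $Q_1$ be a heavy $t_1$-zone.

For any spanning tree of a plane triangulation, some non-tree edge closes a cycle with at most $2s/3$ vertices strictly on each side [14]. Let $Z$ be such a cycle for our tree. Its vertices below $t_1$ form a subpath, and so do its vertices above $t_2$. The latter subpath, if nonempty, lies in the interior of a single $t_2$-zone $Q_2$, which is not heavy. If that subpath is empty, put $Q_2=\emptyset$.

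Deleting these two subpaths leaves at most two paths, or $Z$ itself. Along a branch of the tree, the intervals $(d(v)-w(v),d(v)]$ are disjoint. So the remaining weight is at most $2(t_2-t_1)+2W\le6W$. Take what remains of $Z$ together with the boundaries of $Q_1$ and $Q_2$.

A component of the complement that lies outside $Q_1$ or inside $Q_2$ contains at most $s/2$ vertices. Any other component avoids $Z$, because the deleted parts of $Z$ lie outside $Q_1$ or inside $Q_2$. It therefore contains at most $2s/3$ vertices. ♦

We now prepare a site selection instance. Add a set $\Omega$ of three guards whose triangle strictly encloses $P$ and which are farther from each client than every site is. Perturb the points of $P\cup\Omega$ into general position, preserving the enclosure and all strict inequalities between distances from a client. Keep the table $g$, which still satisfies Definition 3. The perturbation takes polynomial time, since each point in turn must avoid polynomially many lines and circles and can be chosen from a sufficiently fine grid of polynomial size.

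Write $S^+=S\cup\Omega$ and
$$\varphi(k)=\sqrt k\,\log(2m/k).$$
A *separator* is a pair $(\Gamma,X)$, where $\Gamma$ is a finite union of segments and points and $X\subseteq P^+$. Its *regions* are the components of the plane minus $\Gamma$.

**Lemma 2** For $1\le k\le m$, one can enumerate a family $\mathcal F_k$ of $2^{O(\varphi(k))}$ separators, each with $O(\varphi(k))$ segments, in time $2^{O(\varphi(k))}$ and polynomial space. For every nonempty $S\subseteq P$ with $|S|\le k$, some $(\Gamma,X)\in\mathcal F_k$ satisfies:

(1) $X=S^+\cap\Gamma$;

(2) each region contains at most $2(k+3)/3$ points of $S^+$;

(3) for every $y\in\Gamma$, some point of $S^+$ nearest to $y$ belongs to $X$.

**Proof:** We construct a separator for $S$ and show that it has a short description.

*The drawing.* Give each edge $pq$ of $\mathrm{Del}(S^+)$ a *bend*. If the circle with diameter $pq$ is $S^+$-empty, the bend is its center. Otherwise some Delaunay triangle $pqz$ is obtuse at $z$, and the bend is its circumcenter. In both cases, the bend is the center of an $S^+$-empty circle through $p$ and $q$. By general position, the bend determines the edge: the circle contains either exactly two points of $S^+$, or exactly three with $pq$ as their longest side.

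Draw $pq$ as the two segments from $p$ and $q$ to the bend. Apart from the bend, these segments lie in the interiors of the Voronoi cells of $p$ and $q$. The cells are convex and the bends are distinct, so the drawing is plane. Since the hull is a triangle, the graph has $3|S^+|-6$ edges. Hence all faces of the drawing are triangles.

*The weights.* Apply Theorem 2 to $P^+$ and $S^+$. Let $w_0(p)$ be the least $j\ge1$ such that $p\notin U_i$ for all $i\ge j$. Since $U_i$ is empty when $2^i>3(m+3)$, we have $w_0(p)=O(\log m)$. Every Delaunay edge $pq$ lies in $G_j$ for all $j\ge\max(w_0(p),w_0(q))$. For $j\ge1$, at most $3(m+3)/2^j$ points have $w_0=j+1$. With $j_0=\lceil\log(2m/k)\rceil$, this gives
$$\sum_{p\in S^+}w_0(p)^2\le(k+3)j_0^2+\sum_{j\ge j_0}\frac{3(m+3)(j+1)^2}{2^j}=O(\varphi(k)^2).$$

Let $w(p)$ be the maximum of $w_0(p)$ and of $w_0(z)$ over all Delaunay triangles at $p$ that are obtuse at another vertex $z$. A point is the obtuse vertex of at most three triangles. Therefore $\sum w(p)^2\le7\sum w_0(p)^2$.

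Apply Lemma 1 to the drawing with the weights $w$. Let $\Gamma$ be the union of the resulting paths and cycles, and let $X$ be their vertex set. Properties (1)–(3) hold by construction.

*The description.* Describe each path or cycle by its first vertex and its steps. The first vertex costs $O(\log(2m))=O(\varphi(k))$ bits. For a step from $p$ to $q$, write $j=\max(w(p),w(q))$ in unary, followed by the index of $q$ among the neighbors of $p$ in $G_j$. One more bit gives the kind of bend. If a third point $z$ is needed, it too is a neighbor of $p$ in $G_j$, and we write its index.

A step costs $O(w(p)+w(q))$ bits, so the total is $O(\varphi(k))$. The graphs $G_j$ do not depend on $S$. Decoding all bit strings up to this length, and discarding malformed ones, gives $\mathcal F_k$. ♦

### 3.3 The Algorithm

For a set $C'$ of clients and a set $Y$ of sites that are already open, define
$$\mathrm{cost}(C',Y,S)=\sum_{p\in S}f(p)+\sum_{c\in C'}\min_{p\in S\cup Y}g(c,p).$$
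The algorithm in Figure 1 minimizes this quantity over all $S\subseteq P$ with $|S|\le k$. The initial call is Select$(C,\emptyset,k)$.

```
Algorithm Select(C', Y, k)
1  if (k < 24) return a best set, found by exhaustive search;
2  best = Empty;
3  for each (Γ, X) in F_k such that X' = X ∩ P has at most k sites
4     { split C' into sets C_R, one for each region R of Γ;
        /* a client on Γ may be given to any region */
5       for each region R and each integer 0 ≤ i ≤ 3k/4
6           S(R,i) = Select(C_R, Y ∪ X', i);
7       choose integers i_R with sum at most k - |X'| that minimize
            the sum over R of cost(C_R, Y ∪ X', S(R,i_R));
8       S = the union of X' and all sets S(R,i_R);
9       if (cost(C',Y,S) < cost(C',Y,best)) best = S; }
10 return best;
```

Figure 1. Algorithm Select

**Theorem 3** Site selection can be solved deterministically in time $(2m/k)^{O(\sqrt k)}\le2^{O(\sqrt m)}$ and polynomial space.

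**Proof:** Each set formed in line 8 has at most $k$ sites. Its cost is at most the opening cost of $X'$ plus the sum in line 7. We show by induction on $k$ that some iteration attains the optimum.

Let $S^*$ be optimal. If it is empty, line 2 finds it. Otherwise consider the separator that Lemma 2 gives for $S^*$. Let $c$ be a client in a region $R$, and let $s$ be a point of $S^*\cup\Omega$ nearest to $c$. If $s\notin R$, the segment $cs$ meets $\Gamma$ at a point $y$. By property (3), some $p\in X$ satisfies
$$|cp|\le|cy|+|yp|\le|cy|+|ys|=|cs|.$$
A nearest point is never a guard. So $c$ has a nearest, and hence cheapest, site of $S^*$ in $X'\cup(S^*\cap R)$. A client on $\Gamma$ has one in $X'$. Consequently,
$$\mathrm{cost}(C',Y,S^*)=\sum_{p\in X'}f(p)+\sum_R\mathrm{cost}(C_R,Y\cup X',S^*\cap R).$$
For $k\ge24$, we have $|S^*\cap R|\le2(k+3)/3\le3k/4$. Thus line 7 may choose $i_R=|S^*\cap R|$, and by induction this iteration attains the optimum.

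Line 4 takes polynomial time, and so does line 7 by dynamic programming over the regions. A separator has $O(\varphi(k)^2)$ regions, so a call with budget $k$ makes $2^{O(\varphi(k))}$ recursive calls. For $0<\theta\le1$,
$$\varphi(\theta k)\le\sqrt\theta\,\bigl(1+\log(1/\theta)\bigr)\varphi(k)=O(\theta^{1/4})\,\varphi(k).$$
At depth $i$, the budget is at most $(3/4)^ik$. The exponents therefore sum to $O(\varphi(k))$, and the total number of calls is $2^{O(\varphi(k))}$. The same inequality gives $\varphi(k)=O(\varphi(m))=O(\sqrt m)$. Each of the $O(\log k)$ levels uses polynomial space. ♦

**Proof of Theorem 1(a):** Take the $m$ core points as sites and all points of the cluster as clients. Put $k=\min(J,m)$ and $f=0$. Let $g(c,p)$ be $0$ if $|cp|\le\mathit{Eps}$ and $\infty$ otherwise. The optimum is zero exactly when the required cover exists. The time bound is immediate if $k=J$. If $k=m<J$, the time is $2^{O(\sqrt m)}$, which is also within the bound. ♦

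Other choices of $f$ and $g$ give the bound of Theorem 3 for the following planar problems with $m$ given candidates:

- weighted discrete unit disk cover;
- weighted hitting set for disks of arbitrary radii, with the disk centers as clients;
- $k$-supplier and discrete $k$-center, by trying each client–site distance as the radius;
- $k$-means;
- $k$-median and uncapacitated facility location, provided that sums of distances can be compared at unit cost.

## 4. Lower Bounds

We use two consequences of ETH [3]. Graph 3-coloring on $N$ vertices has no $2^{o(N)}$ algorithm, and vertex cover on $N$ vertices and $E$ edges has no $2^{o(N+E)}$ algorithm. In both reductions, $\mathit{Eps}=1$. A *pile* at a location is a set of distinct points within distance $0.01$ of it.

### 4.1 Two Dimensions

**Lemma 3** Given a graph on $N$ vertices and an integer $1\le\gamma\le N/2$, in time polynomial in $N$ and $3^\gamma$ one can either determine that the graph is not 3-colorable or construct a planar cluster of $n$ points and an integer $J$ with
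$$J=\Theta\bigl((N/\gamma)^2\bigr),\qquad n/J=\Theta(9^\gamma).$$
The cluster has a cover of size at most $J$ if and only if the graph is 3-colorable.

**Proof:** Split the vertices into $q=\lceil N/\gamma\rceil$ groups of size at most $\gamma$. We may assume that every group has a proper 3-coloring. Put $D=3^\gamma+2$ and $\delta=1/(100D^2)$. A *value* is an integer from $1$ to $D$. Number the proper colorings of each group by values other than $1$ and $D$, and call these values *genuine* for that group. Values for two groups *clash* if both are genuine and their colorings give the two ends of some edge the same color.

*Construction.* Loop $i$, for $1\le i\le q$, is the boundary of $[2i,2i+2q]^2$, directed counterclockwise. A *station* is a point of a loop with two even integer coordinates. A *link* joins consecutive stations of a loop. Any two loops cross at exactly two stations. No station is on three loops, and no corner is on two. Let $J=3q^2+q$ be the number of stations. We place three kinds of points.

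(1) *Sites.* At a station $z$ on only one loop, place $z+\delta xe$ for every value $x$. Here $e$ is the unit direction of the loop, or, at a corner, the sum of the incoming and outgoing unit directions. At the lower left corner, use only genuine values. At a crossing with directions $e$ and $e'$, place $z+\delta(xe+ye')$ for every pair of values $x,y$ that do not clash. Thus a site carries one value for each loop through its station.

(2) *Test points.* On a link from $z$ to $z+2e$, place $z+(1+\delta(t+\frac12))e$ for $t=1,\dots,D-1$.

(3) *Piles.* For each station $z$, place piles of $3D^2$ points at $z\pm(0.8,0)$ and $z\pm(0,0.8)$.

Set $\mathit{MinPts}=12D^2$. Then $n=\Theta(JD^2)$.

*Core points.* A site has all four piles of its station in its neighborhood, so it is a core point. It covers no point of another station's piles. Any other point has in its neighborhood at most two piles, the sites of at most two stations, and the test points of at most one link. This is fewer than $9D^2$ points. So the core points are exactly the sites.

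*Test points.* Only sites at the two ends of a link can cover its test points. The squared distance from test point $t$ to a site of value $x$ at the tail is
$$\bigl(1+\delta(t+\tfrac12-x)\bigr)^2+\delta^2y^2\qquad\text{for some } |y|\le D.$$
This is at most $1$ exactly when $t<x$. Similarly, a site of value $x'$ at the head covers the test point exactly when $t\ge x'$. The two sites cover all test points of the link if and only if $x'\le x$.

*Connectivity.* Values $1$ and $D$ occur at every station other than a lower left corner, and hence at one or both ends of each link. So one site covers all test points of the link. Some site at the other end covers at least one of them. The loops cross pairwise, so the points form one cluster.

*Equivalence.* The piles force a cover of size at most $J$ to use exactly one site at each station. The values cannot increase along a loop, so they are constant on it. The lower left corners make them genuine, and the crossings prevent clashes. They therefore describe a proper 3-coloring. Conversely, a proper 3-coloring selects one site at each station, and these $J$ sites form a cover. ♦

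**Proof of Theorem 1(b):** A cover can be checked in polynomial time, and Lemma 3 with $\gamma=1$ gives NP-hardness with $J=\Theta(n)$. For every $\gamma$, the constructed instance satisfies $\sqrt J\log(2n/J)=\Theta(N)$. Fix any efficiently computable $\gamma=\gamma(N)=o(N)$, such as $\gamma=1$. The construction then takes time $2^{o(N)}$. An algorithm with running time $(2n/J)^{o(\sqrt J)}$ on these instances would decide 3-colorability in time $2^{o(N)}$. ♦

### 4.2 Three Dimensions

**Proof of Theorem 1(c):** Take a graph with vertices $1,\dots,N$, with $E\ge1$ edges, and with minimum vertex cover size $\tau$. Subdividing every edge twice gives a graph whose minimum vertex cover has size $\tau+E$. One such cover consists of $\tau$ old vertices and $E$ new ones.

Choose distinct rational horizontal unit vectors $u_0,\dots,u_N$ within $0.01$ of $(1,0,0)$. Choose a rational $0<\eta\le0.01$ with $|u_i-u_j|^2>2\eta$ for all $i\ne j$, and put $\delta=\eta/(4E+2)$. Polynomially many bits suffice for these numbers.

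Represent old vertex $i$ by $a_i=(2-\eta)u_i$. If the $t$-th edge is $ij$, represent its new vertices by $b_t=(0,0,4t\delta)$ and $b'_t=(0,0,(4t+2)\delta)$. Represent the three edges $a_ib_t$, $b_tb'_t$, and $b'_ta_j$ by the test points
$$u_i+b_t,\qquad(1-\delta^2)u_0+\tfrac12(b_t+b'_t),\qquad u_j+b'_t.$$

A test point is within distance $1$ of exactly the two vertices of its edge. For the points $a_i$, use the identity
$$|\rho u-\rho'u'|^2=(\rho-\rho')^2+\rho\rho'|u-u'|^2$$
for unit vectors. The squared distance is at most $(1-\eta)^2+\eta^2$ if the test point has direction $u_i$, and more than $(1-\eta)^2+2\eta$ otherwise. Among the new vertices, $u_i+b_t$ is within distance $1$ only of $b_t$, and likewise for $u_j+b'_t$. The middle test point has squared distance $(1-\delta^2)^2+\delta^2<1$ from $b_t$ and $b'_t$, and at least $(1-\delta^2)^2+9\delta^2>1$ from the other new vertices.

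Let $n_0=N+5E$ be the number of points so far. Add piles of $n_0+1$ points at $(-\frac12,0,0)$ and $(\frac52,0,0)$, and set $\mathit{MinPts}=n_0+1$. No test point is within distance $1$ of a pile, while every other point has a whole pile in its neighborhood. So exactly the test points are border points, and all points form one cluster.

Every cover contains a vertex cover of the subdivided graph. Conversely, a vertex cover with at least one old and one new vertex covers the cluster. The minimum cover size is therefore $\tau+E$. Since $n=O(N+E)$, the result follows. ♦

## 5. Conclusion

We showed that skeletal points in the plane can be found in time $(2n/J)^{O(\sqrt J)}$. Under ETH, this exponent is optimal, and three dimensions require exponential time. The algorithm applies to any planar selection problem in which clients pay according to their distance from the nearest selected site.

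The constant in Theorem 2 is very large, and we make no claim of practical efficiency. Reducing it is one direction for further work. Another is to extend Theorem 2 to power diagrams, with a view to covering points by disks of different radii.

## Appendix

This appendix proves Theorem 2. Throughout, $P$ is a set of $m$ points in general position. We write $\mathrm{circ}(a,b,c)$ for the circle through three distinct points.

**Definition A1** The ***lune*** of $uv$ is the set of points $x$ with $|xu|<|uv|$ and $|xv|<|uv|$. A point ***conflicts*** with a triangle if it lies strictly inside its circumcircle. It lies ***beyond*** an edge of the triangle if the line of that edge separates it from the third vertex.

**Lemma A1** Let $S\subseteq P$ have at least three points, let $T$ be its minimum spanning tree, and let $x\in P$.

(1) The point $x$ lies in the lunes of at most five edges of $T$.

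(2) Suppose that $x$ conflicts with a triangle $\sigma$ of $\mathrm{Del}(S)$ and lies beyond its edge $uv$. Then $x$ conflicts with the other triangle at $uv$, if there is one. If $uv\in T$, then $x$ lies in the lune of $uv$.

(3) Suppose that $x$ conflicts with $\sigma$, is not beyond its edge $uv$, and conflicts with no other triangle at $uv$. Then $\mathrm{circ}(u,v,x)$ is $S$-empty.

(4) For $x'\in P\setminus\{x\}$, each side of the line $xx'$ contains at most one $a\in S$ such that $\mathrm{circ}(a,x,x')$ is $S$-empty.

**Proof:** (1) The longest side of a triangle is never in a minimum spanning tree. So no point of $S$ is in the lune of an edge of $T$. Let $x\notin S$. The minimum spanning tree of $S\cup\{x\}$ uses only edges of $T$ and at most six edges at $x$. It therefore omits at most five edges of $T$. It omits every edge whose lune contains $x$.

For the other parts, recall that if two circles pass through $u$ and $v$, then one disk contains the other on one side of the line $uv$, and the inclusion is reversed on the other side. This gives (4) immediately.

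(2) Beyond $uv$, the circumdisk of the other triangle contains that of $\sigma$. If $uv\in T$, the third vertex of $\sigma$ is outside the lune, so its angle is acute. Hence $\angle uxv$ is obtuse, and $x$ is in the lune.

(3) On the side of $\sigma$, the new disk is contained in the circumdisk of $\sigma$. On the other side, either $S$ has no points or the new disk is contained in the circumdisk of the other triangle. ♦

The main step is the following lemma.

**Lemma A2** For every integer $r\ge2$, one can compute in polynomial time a graph $F$ on $P$ with $r^{O(1)}m$ edges such that, for every $S\subseteq P$, each matching in $\mathrm{Del}(S)\setminus F$ has fewer than $m/r$ edges.

**Proof:** Put
$$h=300,\qquad L=80h^2r,\qquad\Delta=(6L+1)^{2h},\qquad K=8hr(1+12h\Delta).$$
If $m\le8hr$, let $F$ be the complete graph. From now on, assume $m>8hr$.

**Step 1: Constructing $F$.** Let $H$ join two points of $P$ if their lune contains fewer than $L$ points of $P$. Divide the plane around a point $p$ into six half-open sectors of angle $60^\circ$. If $q$ lies in a sector, every point of that sector nearer to $p$ lies in the lune of $pq$. Hence $H$ has maximum degree at most $6L$.

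Call two points *close* if their distance in $H$ is at most $2h$. At most $\Delta$ points are close to any given point.

A *context* is a tuple $(A,a_1,a_2,a^-,a^+)$, where $A$ is a set of at most $h$ pairwise close points, the other four entries belong to $A$, and $a_1\ne a_2$. A *candidate* for this context is a point $x\in P\setminus A$ such that:

- $x$ lies to the left of the directed line from $a_1$ to $a_2$;
- for each $a\in\{a^-,a^+\}$, there is a point $x'\notin\{a,x\}$ close to $x$ such that $\mathrm{circ}(a,x,x')$ is $A$-empty.

Order the candidates by decreasing angle $\angle a_1xa_2$.

The graph $F$ joins all pairs of distinct close points. In addition, for each context and each of its first $K+L$ candidates $x$, it joins every point of $A$ to every other point close to $x$. There are at most $m\Delta^hh^4$ contexts, so $F$ has $r^{O(1)}m$ edges. Since $h$ is constant, $F$ is computable in polynomial time.

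Suppose for a contradiction that $M$ is a matching of $\mu\ge m/r$ edges in $\mathrm{Del}(S)\setminus F$. Deleting unmatched points preserves empty circles, so we may assume $|S|=2\mu$. Let $T$ be the minimum spanning tree of $S$.

**Step 2: Finding many ladders.** Cut the sphere, formed by the plane and a point at infinity, along $T$. This gives a topological polygon $\Pi$ with $4\mu-2$ corners. Each tree edge appears as two sides of $\Pi$. Each vertex appears as one corner for each angle between consecutive tree edges, so it has at most six corners. The Delaunay edges outside $T$ are noncrossing chords of $\Pi$. They divide $\Pi$ into the faces of $\mathrm{Del}(S)$.

Partition the corners into $\lceil(4\mu-2)/h\rceil\le5\mu/h$ *blocks*, each of at most $h$ consecutive corners. For a block $\alpha$, let $V(\alpha)$ be the set of vertices of its corners. Let $E(\alpha)$ be the set of tree edges between its consecutive corners.

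A *bundle* is the set of all chords joining two given blocks, which may be equal. Since chords do not cross, the pairs of distinct blocks joined by chords form an outerplanar graph. So there are at most $15\mu/h$ nonempty bundles. Call a bundle *rich* if it contains at least six edges of $M$.

The bundles that are not rich contain at most $75\mu/h=\mu/4$ edges of $M$. An edge of $M\cap T$ is not in $H$, so its lune contains at least $L$ points of $P$. By Lemma A1(1), there are at most $5m/L\le\mu/4$ such edges. Thus rich bundles contain at least $\mu/2$ edges of $M$.

Different edges of $M$ use different corners. So a bundle contains at most $h$ of them, and a block belongs to at most $h$ rich bundles. The number $\nu$ of rich bundles therefore satisfies
$$\nu\ge\frac{\mu}{2h}\ge\frac{m}{2hr}>4.$$

The chords of a rich bundle between distinct blocks $\alpha$ and $\beta$ have a linear order $e_0,\dots,e_t$, in which their ends move monotonically along both blocks. The *ladder* of the bundle is the part of $\Pi$ between $e_0$ and $e_t$. It is bounded by these two chords and by sides within $\alpha$ and within $\beta$. Every chord in it has both ends in $\alpha\cup\beta$.

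Different ladders share no face, since otherwise a bounding chord of one would lie in the other. For a bundle within one block, we take the ladder to be empty.

**Step 3: Choosing a ladder.** For a rich bundle with blocks $\alpha$ and $\beta$, define three numbers:

- $\lambda$ is the sum, over the edges in $E(\alpha)\cup E(\beta)$, of the number of points of $P$ in their lunes;
- $\pi$ is the number of points of $P$ interior to triangles of its ladder;
- $\kappa$ is the number of triples $(a,x,x')$ of distinct points of $P$ such that $a\in V(\alpha)\cup V(\beta)$, the points $x$ and $x'$ are close, and $\mathrm{circ}(a,x,x')$ is $S$-empty.

A tree edge is counted by at most $2h$ rich bundles, and a vertex by at most $6h$. Summing over the rich bundles and using Lemma A1(1) and (4), we obtain
$$\sum\lambda\le10hm,\qquad\sum\pi\le m,\qquad\sum\kappa\le12h\Delta m.$$
Hence at most $m/(8hr)\le\nu/4$ rich bundles have $\lambda\ge L$, and at most $\nu/4$ have $\pi+\kappa\ge K$. At most one ladder contains the unbounded face. We can therefore fix a rich bundle with
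$$\lambda<L,\qquad\pi+\kappa<K,\tag{A1}$$
whose ladder does not contain the unbounded face.

Put $A=V(\alpha)$ and $B=V(\beta)$. Since $\lambda<L$, all edges of $E(\alpha)\cup E(\beta)$ are in $H$. So any two points of $A$ are within distance $h-1$ in $H$, and the same holds for $B$. If $A$ and $B$ shared a point, all points of $A\cup B$ would be pairwise close, and the bundle would lie in $F$. Thus $A\cap B=\emptyset$, and in particular $\alpha\ne\beta$.

**Step 4: Forming a context.** The face that follows $e_{i-1}$ in the ladder is a triangle with corners in $\alpha\cup\beta$. It has a second side joining the two blocks, which must be $e_i$. Call this triangle $\tau_i$. Its third side is either a side of $\Pi$ or a chord that cuts off a part of the ladder with all corners in one block. Say that $\tau_i$ has *type A* if two of its corners are in $\alpha$, and *type B* otherwise.

Between two vertex-disjoint chords of the bundle, both types occur. The six matching edges therefore give five triangles with types A, B, A, B, A, in this order. Let $\tau_j$ be the middle one. Let $\tau_{j^-}$ be the last triangle of type B before it, and let $\tau_{j^+}$ be the first one after it. There is a triangle of type A before $\tau_{j^-}$ and another after $\tau_{j^+}$.

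All triangles strictly between $\tau_{j^-}$ and $\tau_{j^+}$ have type A, so they have the same vertex $b\in B$. We can write
$$\tau_j=a_1a_2b,\qquad\tau_{j^-}=a^-b\,b^-,\qquad\tau_{j^+}=a^+b\,b^+,$$
where $a_1,a_2,a^\pm\in A$, $b^\pm\in B$, and $b$ is to the left of the directed line from $a_1$ to $a_2$.

The tuple $(A,a_1,a_2,a^-,a^+)$ is a context. The points $b^-$ and $b^+$ show that $b$ is a candidate for it. If $b$ were among the first $K+L$ candidates, then $F$ would contain all edges between $A$ and $B$, including edges of $M$. Hence at least $K+L$ candidates precede $b$. By the choice of order, each of them conflicts with $\tau_j$, and so lies outside $S$.

**Step 5: Charging the earlier candidates.** Let $x$ be a candidate preceding $b$. Suppose that $x$ lies in no lune of an edge of $E(\alpha)\cup E(\beta)$ and in no triangle of the ladder. We show that $x$ is the middle entry of a triple counted by $\kappa$.

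Follow a segment that avoids $S$ from an interior point of $\tau_j$ to $x$. Whenever it leaves a triangle through an edge, $x$ lies beyond that edge. By Lemma A1(2), every triangle visited conflicts with $x$, and the segment cannot leave such a triangle through an edge of $E(\alpha)\cup E(\beta)$. It must therefore first leave the ladder through $e_0$ or $e_t$.

Suppose that it leaves through $e_0$; the other case is symmetric, with $a^+$ in place of $a^-$. The triangles of the ladder, joined across its chords, form a tree. Hence the segment visits all of $\tau_1,\dots,\tau_j$, and $x$ conflicts with each of them.

Put $a=a^-$, and consider the corner of $\Pi$ at which $\tau_{j^-}$ meets $a$. Triangles of type A occur both before $\tau_{j^-}$ and at $\tau_j$, and each moves the end of the chord along $\alpha$. So every chord $e_i$ at this corner has $1\le i\le j-1$. In particular, the corner is not an end of $e_0$ or $e_t$. Its whole fan of triangles therefore lies in the ladder, between two edges of $E(\alpha)$.

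The chords $e_i$ at this corner are consecutive in the fan, and both triangles at each of them conflict with $x$. Extend these triangles to a maximal run of consecutive triangles of the fan that conflict with $x$. Let $au$ and $au'$ be the edges bounding the run. Every edge of the fan leading to $B$ is interior to the run, so $u,u'\in A$.

We check the hypotheses of Lemma A1(3) for $au$ and the adjacent triangle of the run.

(1) If $au$ is a chord, the triangle on its other side does not conflict with $x$, by maximality. By Lemma A1(2), $x$ is not beyond $au$.

(2) If $au$ is a tree edge, it belongs to $E(\alpha)$, so $x$ is outside its lune. By Lemma A1(2), $x$ is not beyond $au$ and does not conflict with a triangle on the other side.

The same argument applies to $au'$. It also shows that $u\ne u'$. Indeed, equality would require the run to go all the way around a leaf $a$ of $T$, so that both triangles at its tree edge would conflict with $x$.

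Thus $\mathrm{circ}(a,x,u)$ and $\mathrm{circ}(a,x,u')$ are $S$-empty. By Lemma A1(4), $u$ and $u'$ lie on opposite sides of the line $ax$.

Now consider any $A$-empty circle through $a$ and $x$. It has neither $u$ nor $u'$ inside it. On the side of $u$, its disk is therefore contained in that of $\mathrm{circ}(a,x,u)$. On the other side, it is contained in that of $\mathrm{circ}(a,x,u')$. So *every $A$-empty circle through $a$ and $x$ is $S$-empty*.

Since $x$ is a candidate, one such circle passes through a third point $x'$ close to $x$. The triple $(a,x,x')$ is counted by $\kappa$, as claimed.

It follows that at most $\lambda+\pi+\kappa$ candidates precede $b$. By (A1), this is fewer than $K+L$, which contradicts Step 4. ♦

**Proof of Theorem 2:** Apply Lemma A2 with $r=2^j$. The graph $F$ has at most $r^{c_0}m$ edges, for an absolute integer constant $c_0$. At most $m/r$ points have degree greater than $2r^{c_0+1}$. Delete all edges at these points to obtain $G_j$, whose maximum degree is at most $2^{(c_0+2)j}$.

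Given $S$, take a maximal matching in $\mathrm{Del}(S)\setminus F$. It has fewer than $2m/r$ endpoints. Let $U_j$ consist of these endpoints and the high-degree points that belong to $S$. Then $|U_j|\le3m/2^j$, and $U_j$ meets every edge of $\mathrm{Del}(S)\setminus G_j$. ♦
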